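# Angle-Constrained Formation Control without Genericity: The Two-Neighbor Sensing Graphs That Stabilize Every Planar Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph conditions for stabilizing a formation up to similarity are usually proved for generic targets, which excludes symmetric shapes. Leader–first follower graphs need no such assumption. We find all graphs with this property and the same sensing budget. The agents are planar single integrators with stationary leaders, local frames of common handedness, and no communication. When each follower senses two neighbors, every target with distinct points can be stabilized *if and only if* the sensing triangles and the leader set merge into one set under repeated union of sets that share two agents. In that case a linear time-invariant law gives global exponential stability, with internal states in at most one follower per strongly connected component. Otherwise, some target with no three collinear agents defeats every law that can keep correct formations at rest, including nonlinear, dynamic and time-varying laws. Once three neighbors are allowed, deciding whether a graph stabilizes every target is coNP-hard.

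## 1. INTRODUCTION

Formation control asks a team of agents to reach a prescribed shape from local measurements. Angle constraints are attractive for this purpose because they need no common orientation and leave the position, heading and size of the team to a few leaders. A basic design question is who must sense whom.

Early angle-constrained controllers were built on triangulated graphs or on vertex additions [2, 3]. Li, Shen, Jing and Song [1] obtained global exponential stability on leader–first follower (LFF) graphs, which are directed, acyclic and need not be triangulated. Each follower senses only two neighbors. As they point out, their result needs no genericity assumption on the target.

Directed cycles are covered by the complex Laplacian theory of Lin and coauthors [4, 5], where 2-rootedness is necessary and sufficient for linear laws and *generic* targets. Recent work characterizes generic angle rigidity on undirected graphs and gives sufficient conditions for certain non-generic frameworks [6, 7]. Directed sensing with distance constraints has also been studied from the generic viewpoint [8].

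However, regular polygons and grids are not generic, and the distinction matters. Section 4 gives a 2-rooted graph on six agents on which a regular hexagon cannot be stabilized. Exchanging the leaders sensed by two followers produces a graph that stabilizes every target. We therefore ask which sensing graphs work for *all* targets. To our knowledge, this question has not been answered before. The contributions are as follows.

1. For two neighbors per follower, we give a necessary and sufficient condition, a polynomial-time test, and a construction of all graphs that pass it (Theorem 1).
2. Constant gains suffice for a large part of this class (Theorem 2). In particular, when followers sense each other mutually, 2-rootedness suffices for every target with distinct points (Corollary 1).
3. With at most three neighbors per follower, the decision problem is coNP-hard (Theorem 3). No degree of rootedness is sufficient in general (Section 4.2).

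The proofs identify a failing target with the projection of a point–line configuration in $\mathbb C^2$. This connects the problem with Whiteley's scene analysis [9] and with the hypertrees of Castravet and Tevelev [10]. Lemmas 4 and 5 are forms of their results, and we include short proofs. The pole placement in Lemma 2 follows the ideas of Wang and Davison [11] and Corfmat and Morse [12]. Merging rigid clusters is a standard device in geometric constraint solving, and encoding arithmetic by incidences goes back to von Staudt.

*Notations:* The plane is identified with $\mathbb C$, and $\mathbf 1$ is the all-ones vector. Given $z\in\mathbb C^n$, a vector $e\in\mathbb C^n$ is *affine on* a set $\Gamma$ if there are $a,b\in\mathbb C$ with $e_j=a+bz_j$ for all $j\in\Gamma$. For a finite family $\mathcal S$ of sets, write $w(\mathcal S)=\sum_{\Gamma\in\mathcal S}(|\Gamma|-2)$.

## 2. Problem Formulation

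### 2.1 Graph-Related Notions

The sensing graph $\mathcal G$ has vertex set $\mathcal V=\{1,\dots,n\}$, divided into a set $\mathcal V_\ell$ of at least two leaders and a set $\mathcal V_f$ of followers. An edge $k\to j$ means that follower $k$ senses agent $j\ne k$. The neighbors of $k$ form the set $\mathcal N_k$, and $\{k\}\cup\mathcal N_k$ is the *view* of $k$.

We call $\mathcal G$ a *two-neighbor graph* if $|\mathcal N_k|=2$ for every follower. It is *2-rooted* if every follower has two directed paths to $\mathcal V_\ell$ that share only their starting point. The LFF graphs of [1] are the acyclic two-neighbor graphs with two leaders. Here the first follower of [1] counts as a leader, since it stays at rest during shape stabilization.

A *target* is a vector $z\in\mathbb C^n$ with distinct entries. Its similar copies form the set
$$\mathscr E(z)=\{\alpha z+\beta\mathbf 1:\ \alpha,\beta\in\mathbb C,\ \alpha\neq0\}.$$

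### 2.2 Agent Dynamics and Sensing Capability

The agents obey $\dot p_k=u_k$, and the leaders have $u_k=0$. Follower $k$ measures $Q_k(p_j-p_k)$ for $j\in\mathcal N_k$, where $Q_k$ is an unknown constant complex number of modulus one. Thus the local frames differ by rotations.

A *law* gives each follower a causal controller that maps its own measurements to its velocity in its own frame. The controller may depend on $\mathcal G$ and $z$. It may be nonlinear, time-varying and have an internal state. The agents do not communicate.

### 2.3 Problem Statement

A law *stabilizes* $z$ if the following hold for all frames and every $q\in\mathscr E(z)$, when the leaders occupy their positions in $q$.

- **(S1)** For suitable initial internal states, $p(t)\equiv q$ is a solution.
- **(S2)** Every solution satisfies $p(t)\to q$.

The graph is *universal* if every target is stabilized by some law.

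*Problem 1:* Characterize the universal two-neighbor graphs and construct their controllers.

*Problem 2:* Decide whether a comparable characterization exists when followers may have more neighbors.

## 3. Angle-Constrained Formation Control for Every Target

### 3.1 Angle Constraints in Target Framework

A *flex* of $z$ is a nonzero vector $e\in\mathbb C^n$ that vanishes on the leaders and is affine on every view. Geometrically, the points $(z_j,e_j)\in\mathbb C^2$ are not all collinear, although the points of each view are.

**Lemma 1 (Obstruction).** *If $z$ has a flex, then no law stabilizes $z$. In that case some target with no three collinear points also has a flex.*

*Proof:* Write $e_j=a_k+b_kz_j$ on the view of $k$, and let $p=z+\varepsilon e$ with $\varepsilon\ne0$ small. At $p$, follower $k$ has the same measurements as at the similar copy $(1+\varepsilon b_k)z$. Start its controller in the state that (S1) provides for this copy. Then every follower can stay at rest. The leaders occupy their positions in $z$ but $p\neq z$, which contradicts (S2).

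Next, choose $c\in\mathbb C$ outside the finitely many circles and lines through three points of $z$. Put $z'_j=1/(z_j-c)$ and $e'_j=e_j/(z_j-c)$. No three of the points $z'_j$ are collinear. Since $e_j=a+bz_j$ implies $e'_j=b+(a+bc)z'_j$, the vector $e'$ is a flex of $z'$. ∎

A *constraint matrix* is a matrix $L\in\mathbb C^{\mathcal V_f\times\mathcal V}$ with $L\mathbf 1=Lz=0$ whose row $k$ is supported on the view of $k$. Its follower columns form a square matrix $L_f$. The basic row is
$$\tau_{k;ij}(p)=p_k-\frac{z_j-z_k}{z_j-z_i}\,p_i-\frac{z_k-z_i}{z_j-z_i}\,p_j. \tag{1}$$
This is the triangle constraint of [1], normalized and written in complex notation. All three coefficients are nonzero, and $\tau_{k;ij}(e)=0$ exactly when $e$ is affine on $\{k,i,j\}$.

We use the laws
$$u_k=-\kappa_k\!\left(\tfrac{d}{dt}\right)\sum_{j\in\mathcal N_k}L_{kj}(p_j-p_k), \tag{2}$$
where $\kappa_k(s)$ is a proper rational function with complex coefficients. These laws commute with multiplication by $Q_k$, so they can be run in local frames.

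**Lemma 2 (Stabilization).** *Suppose that $L_f$ is nonsingular.*

*(i) For every $\lambda>0$, some law (2) stabilizes $z$ globally and exponentially, with all closed-loop poles at $-\lambda$. In each strongly connected component of the graph of $L_f$, at most one gain $\kappa_k$ is nonconstant.*

*(ii) If the followers can be ordered so that all leading principal minors of $L_f$ are nonzero, then constant gains give global exponential stability.*

*Proof:* Since $Lq=0$, the follower error $e=p-q$ obeys $\dot e=-KL_fe$, where $K=\operatorname{diag}(\kappa_k)$. Condition (S1) holds with zero internal states.

(i) Treat the gains as indeterminates and let $\chi(s,\kappa)=\det(sI+KL_f)$. This polynomial is homogeneous and monic in $s$, and it has degree at most one in each gain. Also $\chi(0,\kappa)=\det L_f\prod_k\kappa_k\neq0$. Hence its irreducible factors are homogeneous and can be taken monic in $s$. Each factor contains a gain, and each gain occurs in exactly one factor.

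In each factor $f$, of degree $r$ say, select one gain $\kappa_k$ and write $f=f_0+\kappa_kf_1$. Then $f_0$ is monic of degree $r$ in $s$, and $f_1$ has degree less than $r$ in $s$. Irreducibility makes $f_0$ and $f_1$ coprime. By Gauss's lemma and a Bézout identity, we can fix constant values for the other gains of $f$ so that $f_0$ and $f_1$ are coprime in $\mathbb C[s]$.

There are then a polynomial $\nu$ of degree at most $r-1$ and a monic polynomial $\mu$ of degree $r-1$ such that
$$\mu f_0+\nu f_1=(s+\lambda)^{2r-1}.$$
Set $\kappa_k=\nu/\mu$ and realize it with $r-1$ states. The closed-loop characteristic polynomial is $\chi(s,\kappa(s))$ times the product of the polynomials $\mu$. It is therefore a power of $s+\lambda$.

It remains to show that two followers $x,y$ in one strongly connected component belong to the same factor. Near $\kappa=0$, let $R=L_f(I+KL_f)^{-1}$. Then
$$\partial_{\kappa_x}\partial_{\kappa_y}\log\chi(1,\kappa)=-R_{xy}R_{yx}.$$
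In the series $R=L_f-L_fKL_f+\cdots$, a shortest path from $x$ to $y$ contributes to $R_{xy}$ a monomial that no other walk contributes. Thus $R_{xy}\not\equiv0$, and likewise $R_{yx}\not\equiv0$. If $\kappa_x$ and $\kappa_y$ belonged to different factors, the mixed derivative would vanish.

(ii) This is Ballantine's theorem [13]. Let $D_j$ be the $j$th leading principal minor, with $D_0=1$. Suppose that the leading $(j-1)\times(j-1)$ part of $KL_f$ has its eigenvalues in the open right half-plane. Adding follower $j$ with a small gain keeps these eigenvalues there and creates one more, equal to $\kappa_jD_j/D_{j-1}+O(|\kappa_j|^2)$. Choose the argument of $\kappa_j$ to make the leading term positive. ∎

### 3.2 Fusible Graphs

Start with the list consisting of $\mathcal V_\ell$ and all views. While two sets in the list share at least two agents, replace them by their union. We call $\mathcal G$ *fusible* if this process can end with a single set.

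Fusible graphs can be constructed explicitly. A *block* is a two-neighbor graph with two leaders, called its *roots*, generated by the following rules.

- **Triangle.** One follower sensing two roots is a block.
- **Cascade gluing.** Let blocks $A$ and $B$ share exactly two agents, namely the roots of $B$. Their union is a block with the roots of $A$.
- **Feedback gluing.** Let blocks $A$ and $B$ share exactly two agents $u$ and $v$. Suppose that $u$ is a root of $A$ and a follower of $B$, while $v$ is a root of $B$ and a follower of $A$. Their union is a block whose roots are the two remaining roots.

To *attach* a block to a graph, identify its roots with two distinct agents of the graph and add its followers as new agents. LFF graphs arise by attaching only triangles.

**Lemma 3 (Structure).** *A two-neighbor graph is fusible if and only if it is obtained from its leader set by successively attaching blocks.*

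*Proof:* By induction, the views of a block merge into one set. An attached block shares two agents with the preceding graph. This proves sufficiency.

Conversely, the initial list has $w=(|\mathcal V_\ell|-2)+|\mathcal V_f|=n-2$. Merging two sets with $c$ common agents lowers $w$ by $c-2$. The final list $\{\mathcal V\}$ also has $w=n-2$, so $c=2$ in every merge.

A set formed from $f$ views alone therefore has $f+2$ agents. These are the $f$ owners of the views, which we call its followers, and two others, which we call its roots. Let two such sets $A$ and $B$ merge along $\{u,v\}$. Each view is used once, so neither $u$ nor $v$ is a follower of both sets. If $u$ and $v$ are the roots of one set, the merge is a cascade gluing. Otherwise one is a follower of $A$ and the other a follower of $B$, and the merge is a feedback gluing. Hence all these sets are blocks.

A set formed from $\mathcal V_\ell$ and $f$ views has $|\mathcal V_\ell|+f$ agents. It thus contains only the leaders and the owners of those views. A block that merges with it can share only its roots with it, so this merge is an attachment. ∎

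### 3.3 Targets with a Flex

When the merging process stops early, we must find a target with a flex. The difficulty is to keep its points distinct.

**Lemma 4.** *Let $W_1,\dots,W_c$, with $c\ge2$, be subsets of a finite set $U$. For all $x\in\mathbb C^U$ outside a proper algebraic subset, the following holds. If there are $e\in\mathbb C^U$ and pairwise distinct pairs $(a_t,b_t)$ with*
$$e_i-a_t-b_tx_i=0\qquad(1\le t\le c,\ i\in W_t), \tag{3}$$
*then $\sum_t(|W_t|-2)\le|U|-3$.*

*Proof:* Let $M(x)$ be the matrix of (3) in the unknowns $(e,a,b)$, and take $x$ where its rank is maximal. The given solution then extends to a holomorphic family $y(\cdot)$ of solutions near $x$.

A vector $(\omega_{it})$ lies in the left kernel of $M(x)$ exactly when
$$\sum_t\omega_{it}=0\ \text{ for all } i,\qquad \sum_i\omega_{it}=\sum_i\omega_{it}x_i=0\ \text{ for all } t.$$
Differentiate $My=0$ with respect to $x_i$ and multiply by such a vector. This gives $\sum_t\omega_{it}b_t=0$ for every $i$. Hence $(\omega_{it}b_t)$ also lies in the left kernel. By iteration, so does $(\omega_{it}P(b_t))$ for every polynomial $P$.

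It follows that $\sum_{t:\,b_t=b}\omega_{it}=0$ for every $i$ and every slope $b$. Distinct parallel lines cannot both pass through $(x_i,e_i)$, so this sum has at most one term. Thus $\omega=0$, and the rows of $M(x)$ are independent.

The kernel therefore has dimension $|U|+2c-\sum_t|W_t|$. It contains the two-dimensional space of solutions in which all lines coincide, as well as the given solution. Its dimension is thus at least three. ∎

**Lemma 5.** *Let $\mathcal S=\{\Gamma_1,\dots,\Gamma_d\}$, with $d\ge2$, consist of sets of size at least two, any two of which share at most one element. Let $U=\bigcup\mathcal S$. Suppose that $w(\mathcal S)=|U|-2$, and that*
$$w(\mathcal S')\le\left|\bigcup\mathcal S'\right|-3 \tag{4}$$
*for every proper subfamily $\mathcal S'$ with at least two members. Then there are $z\in\mathbb C^U$ with distinct entries and $e\in\mathbb C^U$ that is affine on each $\Gamma_t$ but not on $U$.*

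*Proof:* Consider the equations $e_h=a_t+b_tz_h$ for $h\in\Gamma_t$, with $a_1=b_1=0$. There are $|U|+2d-2$ equations and equally many unknowns. Only the $d-1$ columns of $b_2,\dots,b_d$ involve $z$. Hence the determinant $\Delta(z)$ is either zero or homogeneous of degree $d-1\ge1$.

In any nonzero solution the pairs $(a_t,b_t)$ are not all equal. So if $\Delta$ vanishes at a point with distinct entries, we are done.

Otherwise, the zero set of $\Delta$ is a hypersurface contained in the union of the hyperplanes $\{z_i=z_j\}$. It therefore contains one of them. Fix such a pair $i,j$, and let $U'$ be $U$ with $i$ and $j$ identified. Choose $z$ on this hyperplane so that its entries on $U'$ are distinct and Lemma 4 applies to every family of at most $d$ subsets of $U'$. Take a nonzero solution at $z$.

*Case 1: $e_i\ne e_j$.* For small $\varepsilon\neq0$, the vector $z'=z+\varepsilon e$ has distinct entries. On $\Gamma_t$ we have $z'_h=\varepsilon a_t+(1+\varepsilon b_t)z_h$, so $e$ is affine in $z'$ there. The points $(z_h,e_h)$ are not all collinear, because two of them span a vertical line and $z$ is not constant. An invertible linear map sends them to the points $(z'_h,e_h)$. Hence $(z',e)$ has the required properties.

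*Case 2: $e_i=e_j$.* Group the sets $\Gamma_t$ with equal pairs $(a_t,b_t)$ into classes $\mathcal S_1,\dots,\mathcal S_c$, where $c\ge2$. Let $W_r$ be the image of $\bigcup\mathcal S_r$ in $U'$. The identification removes at most one element from each union.

For a class with two or more members, (4) therefore gives $|W_r|-2\ge w(\mathcal S_r)$. The same holds for a class with one member, unless that member contains both $i$ and $j$. At most one member does so, and it loses exactly one. Consequently,
$$\sum_r(|W_r|-2)\ge w(\mathcal S)-1=|U'|-2 .$$
This contradicts Lemma 4, so Case 2 cannot occur. ∎

### 3.4 Formation Stabilization

**Theorem 1.** *For a two-neighbor graph $\mathcal G$, the following are equivalent.*

*(a) $\mathcal G$ is fusible.*

*(b) $\mathcal G$ is obtained from its leader set by successively attaching blocks.*

*(c) For every target and every $\lambda>0$, a law (2) gives global exponential stability with all poles at $-\lambda$. At most one follower per strongly connected component has an internal state.*

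*(d) $\mathcal G$ is universal.*

*(e) Every target with no three collinear points is stabilized by some law.*

*The outcome of the merging process does not depend on the order of the merges. Hence these conditions can be tested in polynomial time.*

*Proof:* Lemma 3 gives (a) ⇔ (b), and (c) ⇒ (d) ⇒ (e) is immediate.

Assume (a), and let $L$ have the rows (1). A nonzero vector in the kernel of $L_f$, extended by zero on the leaders, is a flex. But a vector that is affine on two sets with two common agents is affine on their union, because the entries of $z$ are distinct. A flex would thus be affine on $\mathcal V$ and vanish at two leaders, which forces it to be zero. So $L_f$ is nonsingular, and Lemma 2(i) gives (c).

Now suppose that some run of the merging process ends with a list $\mathcal C$ of at least two sets. We show that (e) fails. This proves both (e) ⇒ (a) and the independence of the order.

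For a target $z$, being affine on a set $\Gamma$ amounts to $|\Gamma|-2$ linear equations on $e$. The list $\mathcal C$ thus imposes $w(\mathcal C)$ equations, and $w(\mathcal C)\le n-2$ as in the proof of Lemma 3.

Suppose that these equations have rank less than $n-2$. Then some solution is not affine on $\mathcal V$. The leader set and each view are contained in members of $\mathcal C$. Subtracting an affine vector so that the solution vanishes on the leaders therefore produces a flex, and Lemma 1 shows that (e) fails.

If $w(\mathcal C)<n-2$, the rank is less than $n-2$ for every target. If $w(\mathcal C)=n-2$, it suffices to find one target at which the equations are dependent. Choose a minimal subfamily $\mathcal S\subseteq\mathcal C$ with at least two members and $w(\mathcal S)\ge|U|-2$, where $U=\bigcup\mathcal S$. One exists because $\mathcal C$ itself qualifies. The equations of $\mathcal S$ involve only $U$ and annihilate $\mathbf 1$ and $z$, so their rank is at most $|U|-2$.

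If $w(\mathcal S)>|U|-2$, they are dependent for every target. If $w(\mathcal S)=|U|-2$, minimality gives (4), and distinct members of $\mathcal C$ share at most one agent. Lemma 5 then provides distinct points on $U$ at which the rank is at most $|U|-3$, so the equations are again dependent. Place the remaining agents at arbitrary new points. ∎

Internal states can often be avoided.

**Theorem 2.** *Suppose that $\mathcal G$ is built as in Theorem 1(b), and that in every feedback gluing at least one of the two blocks is acyclic. Then every target is globally exponentially stabilized by (2) with constant gains.*

*Proof:* Use the rows (1). We construct by induction an ordering as required in Lemma 2(ii). A triangle has $L_f=[1]$. For a cascade gluing or an attachment, list the followers of the earlier part first, with each part in its own ordering. The resulting matrix is block triangular, so its leading minors are nonzero.

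For a feedback gluing, assume by symmetry that $B$ is acyclic. List the followers of $A$ in their ordering, then the followers of $B$ other than $u$, and finally $u$. The only follower of $B$ that can be sensed from $A$ is $u$. Hence every proper leading submatrix is block triangular. Its determinant is a leading minor for $A$ times a principal minor for $B$. The latter equals one, since $B$ is acyclic and the diagonal entries are one. The full determinant is nonzero by the proof of Theorem 1. ∎

**Corollary 1.** *Let $\mathcal G$ be 2-rooted, with any number of neighbors per follower. Suppose that $j\in\mathcal N_k$ if and only if $k\in\mathcal N_j$, for all followers $j,k$. Then every target is globally exponentially stabilized by (2) with constant gains.*

*Proof:* Start with $X=\mathcal V_\ell$. For a follower $k\notin X$, stop its two paths when they first meet $X$. Together they form a path $a,x_1,\dots,x_r,b$ with distinct ends in $X$ and interior outside $X$. By mutual sensing, each $x_i$ senses both of its neighbors on this path. Let it use only these two.

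The path is a block with roots $a,b$. Indeed, for $r=1$ it is a triangle. For $r>1$ it is the feedback gluing of the path $a,x_1,\dots,x_r$ with the triangle in which $x_r$ senses $x_{r-1}$ and $b$. Attach this block, enlarge $X$, and repeat. Theorem 2 applies to the resulting spanning subgraph. ∎

**Remark 1.** On an LFF graph, $L_f$ is unit triangular, so any positive gains work. The controller of [1] is the case in which $\kappa_k$ is the squared sine of the follower angle. Feedback gluing is the only further construction that preserves stabilizability for all targets with two neighbors per follower.

### 3.5 Three Neighbors per Follower

**Theorem 3.** *Deciding whether a sensing graph is universal is coNP-hard. This holds even for graphs with two leaders and at most three neighbors per follower that become acyclic when the outgoing edges of one follower are deleted. It also holds if only constant-gain laws (2) are admitted, or if only targets with no three collinear points are considered.*

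*Proof:* Deciding whether an undirected graph $H$ is 4-colorable is NP-complete [14]. From a nonempty graph $H$ we construct $\mathcal G$ in polynomial time with two properties:

- if $H$ is not 4-colorable, constant gains stabilize every target;
- if $H$ is 4-colorable, some target has a flex.

By Lemma 1, this proves all the assertions.

*Step 1 (Construction).* The leaders are 1 and 2, and agent 3 is a follower. There are three types of *side agents*. Type A senses $\{2,3\}$, type B senses $\{3,1\}$, and type C senses $\{1,2\}$. We name them with the letters $a,b,c$ according to type. A *test* is a triple containing one side agent of each type.

For each vertex $y$ of $H$, introduce side agents $b_y,b'_y$ and $a_{y,i},c_{y,i}$ for $i\in\mathbb Z/5$, with the tests
$$\{a_{y,i},\,b'_y,\,c_{y,i}\},\qquad\{a_{y,i+1},\,b_y,\,c_{y,i}\}. \tag{5}$$
For each edge $g$ of $H$, introduce a side agent $a_g$. For each endpoint $y$ of $g$, introduce side agents $a_{g,y},c_{g,y}$, with the tests
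$$\{a_g,\,b'_y,\,c_{g,y}\},\qquad\{a_{g,y},\,b_y,\,c_{g,y}\}. \tag{6}$$

Number the tests $1,\dots,T$. For each $r$, add an agent $t_r$ that senses the three agents of test $r$, and an agent $h_r$ that senses $h_{r-1}$ and $t_r$. Here $h_0$ denotes leader 2. Finally, agent 3 senses $h_T$ and 1. Deleting the outgoing edges of agent 3 leaves an acyclic graph.

*Step 2 (Meaning of the tests).* Given a target, put $e_1=e_2=0$ and $e_3=1$, and extend $e$ affinely on the view of each side agent. The lifted points $P_j=(z_j,e_j)$ of the side agents lie on the sides of the triangle $P_1P_2P_3$. Give side agents of the three types the nonzero *values*
$$[a]=\frac{z_a-z_2}{z_a-z_3},\qquad [b]=\frac{z_b-z_3}{z_b-z_1},\qquad [c]=\frac{z_c-z_1}{z_c-z_2}.$$
Distinct agents of the same type have distinct values. A test $\{a,b,c\}$ *passes* if $P_a,P_b,P_c$ are collinear. By Menelaus' theorem, this is equivalent to $[a][b][c]=1$.

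Suppose that all tests pass, and let $\xi_y=[b'_y]/[b_y]\ne1$. By (5), $[a_{y,i+1}]=\xi_y[a_{y,i}]$, so $\xi_y^5=1$. By (6), $[a_{g,y}]=\xi_y[a_g]$, so the two ends of an edge have different values of $\xi$. Thus $\xi$ properly colors $H$ with the four nontrivial fifth roots of unity.

*Step 3 ($H$ is not 4-colorable).* Fix any target. By Step 2, some test $\{a,b,c\}$ fails, say test $r$. Give every two-neighbor follower the row (1). Give each agent $t_s$ with $s\neq r$ the row (1) for two of its neighbors. Give $t_r$ the row $\tau_{t_r;ab}+\theta\,\tau_{c;ab}$, where $\theta\in\mathbb C$ is a parameter.

Order the followers with agent 3 last. The submatrix of the other followers is unit triangular in a suitable order. Hence $\det L_f$ equals the residual of row 3 when $e_3=1$ and all other rows are solved.

This residual is affine in $\theta$. Up to sign, its slope is $\tau_{c;ab}(e)\ne0$ times the product of the nonzero weights along the unique path $3\to h_T\to\dots\to h_r\to t_r$. So some $\theta$ makes $L_f$ nonsingular. All proper leading minors equal one, and Lemma 2(ii) applies.

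*Step 4 ($H$ is 4-colorable).* Fix a proper coloring $\xi$ by nontrivial fifth roots of unity, and fix distinct points $z_1,z_2,z_3$. Take the values $[b_y]$, $[a_{y,0}]$ and $[a_g]$ as free parameters. Set
$$[b'_y]=\xi_y[b_y],\qquad [a_{y,i}]=\xi_y^i[a_{y,0}],\qquad [a_{g,y}]=\xi_y[a_g],$$
$$[c_{y,i}]=\frac1{[a_{y,i}][b'_y]},\qquad [c_{g,y}]=\frac1{[a_g][b'_y]}.$$
All tests then pass.

The positions of the side agents are nonconstant rational functions of the parameters. Within a type these functions are distinct, because the coloring is proper and each $\xi_y$ has order five. Across types they depend on different sets of parameters. A generic choice therefore gives finite positions that are distinct from one another and from $z_1,z_2,z_3$.

Let $\ell_r\subset\mathbb C^2$ be the line through the lifted points of test $r$. It meets each side of the triangle exactly once, so different tests have different lines. For $r<T$, successively choose $P_{t_r}$ on $\ell_r$ and $P_{h_r}$ on the line through $P_{h_{r-1}}$ and $P_{t_r}$, each time with a new first coordinate. Choose $P_{t_{T-1}}$, and then $P_{h_{T-1}}$, outside both $\ell_T$ and the line $P_1P_3$.

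Projection from $P_{h_{T-1}}$ is a bijection between the projective closures of $P_1P_3$ and $\ell_T$. Choose $P_{h_T}$ on $P_1P_3$ and let $P_{t_T}$ be its image. For all but finitely many choices, these are two different finite points with new first coordinates. They lie on a nonvertical line, so their first coordinates also differ from each other.

Now every view lies on a nonvertical line, and all first coordinates are distinct. The second coordinates form a flex of the target given by the first coordinates. ∎

**Remark 2.** Unless $\mathrm{NP}=\mathrm{coNP}$, universal graphs with three neighbors per follower have no polynomially checkable certificates. This rules out an analogue of Theorem 1(b). The difficulty comes entirely from special targets, since Step 3 stabilizes almost every target on each graph of the reduction.

## 4. EXAMPLES

### 4.1 Two Rings on Six Agents

Let agents 1 and 2 be the leaders, and let the followers form the ring $3\to4\to5\to6\to3$. Each follower also senses one leader.

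First let followers $3,4,5,6$ sense leaders $1,1,2,2$, respectively. The views merge into $\{1,3,4,5\}$ and $\{2,3,5,6\}$, which share two agents. The graph is a feedback gluing of two acyclic blocks, and
$$\det L_f=\frac{(z_1-z_2)(z_5-z_3)}{(z_5-z_1)(z_3-z_2)}\ne0 .$$
By Theorem 2, constant gains stabilize every target.

Now let them sense leaders $1,2,1,2$. This graph is also 2-rooted, but no merge is possible. Here
$$\det L_f=1-\frac{(z_3-z_1)(z_4-z_2)(z_5-z_1)(z_6-z_2)}{(z_4-z_1)(z_5-z_2)(z_6-z_1)(z_3-z_2)} .$$
The determinant vanishes whenever $z_2=-z_1$, $z_5=-z_3$ and $z_6=-z_4$. In particular, no law stabilizes the regular hexagon whose vertices are labeled $1,3,4,2,5,6$ in cyclic order.

### 4.2 A Highly Connected Grid

For even $N\geq4$, place agents $(i,j)$ with $0\le i,j<N$ at $z=i+j\sqrt{-1}$. The row $j=0$ consists of leaders. A follower senses the rest of its row if $i+j$ is even, and the rest of its column otherwise.

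A row-sensing follower has $N/2$ disjoint paths $(i,j)\to(i',j)\to(i',0)$ to the leaders, one for each $i'$ with $i'+j$ odd. A column-sensing follower has at least $N/2-1$ disjoint paths $(i,j)\to(i,j')\to(i',j')\to(i',0)$. To obtain them, pair the rows $j'\ne0$ for which $i+j'$ is even with distinct columns $i'\not\equiv i\pmod 2$.

Nevertheless, $e_{(i,j)}=j$ is affine on every row and column and vanishes on the leaders. By Lemma 1, no law stabilizes the grid, and some target with no three collinear points also fails. Thus no fixed number of disjoint paths to the leaders guarantees universality.

## 5. CONCLUSION

With two neighbors per follower, a sensing graph stabilizes every planar target with distinct points exactly when it is fusible. These graphs are generated from triangles by cascade gluing, feedback gluing and attachment to the leaders. With three neighbors, recognizing the graphs that stabilize every target is coNP-hard. We have not determined whether constant gains suffice on all fusible graphs, beyond those covered by Theorem 2. The corresponding classification in three dimensions also remains open.
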